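# Exact Semidefinite Relaxation of Polynomial Size for One-Dimensional Generalized Linear Fractional Programming with Rational Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper shows that generalized linear fractional programming on an interval, with rational data, has a semidefinite relaxation with no gap that can be built in polynomial time. The numbers of terms and factors are arbitrary, and one relaxation serves all weights of the terms. The exponents are written in binary, so the curve being convexified may have exponential degree and exponential genus. For a fixed number of variables, and with real coefficients allowed in the relaxation, the polynomial size bound extends to compact semialgebraic curves and to two-term problems on feasible sets of any dimension. The construction has two levels. The first convexifies a well-conditioned curve defined by quadratic equations, at a cost polynomial in the number of equations. The second reduces terms of very different growth rates to that case and to classical moment problems.

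**Keywords** Generalized linear fractional programming · Global optimization · Exact semidefinite relaxation · Convex hull · Wronskian

**Mathematics Subject Classification** 90C22 · 90C26 · 90C32 · 14P10

## 1 Introduction

We consider the generalized linear fractional programming problem

$$
(\mathrm{GLFP}):\quad \max\ g(x)=\sum_{j=1}^p\alpha_jM_j(x)\quad \text{s.t. } x\in D,\qquad M_j(x)=\prod_{t=1}^T\ell_t(x)^{\gamma_{jt}}.
$$

Here $D\subset\mathbb R^N$ is a nonempty polytope, the *factors* $\ell_t$ are affine and positive on $D$, and the weights $\alpha_j$ and exponents $\gamma_{jt}$ have arbitrary signs. A ratio contributes two factors with opposite exponents, so this is the problem of Jiao and Shang [1]. We assume that $D$, the factors and the exponents are rational, with total binary length $L$. Any product of rational powers of the factors is called a *power product*.

The problem contains sums of ratios, multiplicative programs and signomial programs, and may have many local maxima [1,2]. Jiao and Shang relax its logarithms and then its exponentials by linear functions, and shrink the resulting gap by branching. Their iteration bound grows like $\varepsilon^{-N}$, with a constant that can be exponential in the exponents. It is natural to ask whether a small convex relaxation can have no gap at all. A convex relaxation is exact for all weights when it describes

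$$
\mathcal H(D)=\operatorname{conv}\{(M_1(x),\dots,M_p(x)):x\in D\}.
$$

A *lift* of a set is a description of it as a linear image of the solution set of linear matrix inequalities. Its *size* is the sum of the orders of these inequalities.

Several special cases are understood. When the terms are univariate polynomials or rational functions of degree $d$, moment theory gives a lift of size $O(d)$ [3,4]. When the terms are $x$ and one rational power of $x$, a tower of second-order cones suffices [5]. When they are monomials in $x$ of degree at most $d$, Averkov and Scheiderer [6] give $O(d)$ inequalities of order $\lfloor p/2\rfloor+1$. For general semialgebraic curves, Scheiderer proved that a lift exists [7] and that blocks of this order suffice [8], without bounding their number. He also proved that lifts need not exist over sets of dimension two [9].

These results give no polynomial bound for one-dimensional GLFP, where several factors interact. The term $x^a(1-x)^b$ has $b+1$ monomials, and the curve traced by $(x,x^{1/b}(1-x)^{1/b})$ has genus $\lfloor (b-1)/2\rfloor$. Both numbers are exponential in the length of $b$.

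Our aim is to obtain a polynomial bound for the whole class. We prove the following.

1. If $N=1$, a rational lift of $\mathcal H(D)$ can be computed in time $L^{O(1)}$, with no restriction on $p$, $T$ or the magnitude of the exponents (Theorems 3 and 4).
2. If $N$ is fixed and $D$ is replaced by a compact semialgebraic set of dimension at most one, given by densely encoded integer polynomials, then a lift of polynomial size with real coefficients exists (Theorem 5).
3. If $N$ is fixed and $p=2$, such a lift exists whatever the dimension of $D$ (Theorem 6).

Among the tools, the first level is a moment relaxation in the sense of Lasserre [10]. The second follows [6] in writing extreme nonnegative functions as determinants and splitting them over consecutive terms. Its splitting step is modelled on knot insertion for splines [11]. The use of Wronskians of power products, whose degrees do not depend on the exponents, comes from real root counting [12].

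Section 2 develops the two levels. Section 3 assembles them into an algorithm and proves its exactness and complexity. Section 4 treats several variables and gives examples that limit further extensions. Section 5 concludes.

## 2 Two-Level Semidefinite Relaxation Method

Until Corollary 1, we take $N=1$ and $D=I$, an interval of positive length. We write $\mathrm{poly}$ for any quantity bounded by $L^{O(1)}$.

Let $C=(\phi_1,\dots,\phi_n)$ be a list of continuous functions on a compact set $J$, with $\phi_1>0$. Let $\mathcal K(C,J)$ be the convex cone generated by the vectors $(\phi_1(x),\dots,\phi_n(x))$, $x\in J$. This cone is closed, so

$$
\lambda\in\mathcal K(C,J)\iff \alpha^\top\lambda\ge0\ \text{ whenever }\ \textstyle\sum_i\alpha_i\phi_i\ge0\text{ on }J. \tag{1}
$$

The cone is unchanged when all $\phi_i$ are multiplied by one positive function, and $\mathcal K(C,J\cup J')=\mathcal K(C,J)+\mathcal K(C,J')$. The set $\mathcal H(I)$ is the section $\lambda_0=1$ of $\mathcal K((1,M_1,\dots,M_p),I)$.

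For a list $C$ of power products, let $W(C)$ be its Wronskian and put

$$
w_C=W(C)\Big/\prod_{\phi\in C}\phi,\qquad w_\emptyset=1.
$$

Since the functions are analytic, $w_C\not\equiv0$ exactly when they are linearly independent. Multiplying the members of $C$ by nonzero constants, or by a common function, does not change $w_C$.

**Lemma 1** *Let $n\le p+1$ and $\delta=Tn^2$, and let $C$ consist of at most $n$ linearly independent power products.*

*(i) If $w_C$ and the factors have no zero in an open complex disc of radius $r$, then $|w_C'/w_C|\le\delta/r$ at its centre.*

*(ii) If the exponents have $\mathrm{poly}$ bits, then every subinterval of $I$ of length at least $2^{-\mathrm{poly}}$ contains a point where $|w_C|\ge2^{-\mathrm{poly}}$.*

**Proof** Put $\Pi=\prod_t\ell_t$. By induction, $\phi^{(k)}=\phi P_k/\Pi^k$ with $\deg P_k\le kT$. Hence $w_C$ is a polynomial of degree at most $T\binom n2$ divided by $\Pi^{\binom{|C|}2}$. It has at most $\delta$ finite zeros and poles, and (i) follows from the partial fraction expansion of $w_C'/w_C$.

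In (ii), the numerator and denominator can be computed in polynomial time, with integer coefficients of $\mathrm{poly}$ bits. Choose a point at distance at least $2^{-\mathrm{poly}}$ from all roots of the numerator. ∎

A *chart* is a substitution $x=c+hs$, with $h\ge2^{-\mathrm{poly}}$, that maps $[-1,1]$ onto an interval $J\subseteq I$. In a chart, derivatives are taken with respect to $s$. This multiplies $w_C$ by $h^{\binom{|C|}2}$, so Lemma 1 remains valid.

### First-level relaxation

The next theorem concerns general analytic curves. The curve in it can have degree exponential in $m$.

**Theorem 1** *Let $y=(y_1,\dots,y_m)$ be holomorphic near the disc $|s|\le12$ and real for real $s$. Suppose that $F(s,y(s))=0$, where $F$ consists of $m$ real polynomials of degree at most $2$ in $y$ and at most $d$ in $s$. Let $C=(1,y_1,\dots,y_{n-1})$, and let $K\ge\max\{2,m,2^d\}$ satisfy the following conditions.*

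*(a) The coefficients of $F$ have modulus at most $K$. So do the entries of $y$ and of the inverse Jacobian $F_y(s,y)^{-1}$ on the disc.*

*(b) For all real $\alpha$, we have $\max_i|\alpha_i|\le K\max_{|s|\le2}|\alpha_0+\sum_{i=1}^{n-1}\alpha_iy_i(s)|$.*

*Then $\mathcal K(C,[-1,1])$ has a lift of size $O(m^2\log K)$.*

**Proof** All implied constants in this proof are absolute.

*The relaxation.* We will choose integers $e,e'=O(\log K)$, depending only on $K$, with $e'\ge\max\{e,d,2\}$. Let $Y^0$ be the Taylor polynomial of $y$ at $0$ of degree $e-1$, and let $\eta=K4^{-e}$. Cauchy's estimates give $|y_i-Y_i^0|\le\eta$ on $[-1,1]$.

Take indeterminates $\mathsf y=(\mathsf y_1,\dots,\mathsf y_m)$ and put $\mathsf z=\mathsf y-Y^0(s)$. Let $\mathcal W$ consist of $1$, the polynomials $\eta\pm\mathsf z_i$, and their products with $1-s^2$. Let $\mathcal U$ be the space of polynomials that are affine in $\mathsf y$ and have degree at most $e'$ in $s$. Consider the linear functionals $\Lambda$, on polynomials of degree at most $3$ in $\mathsf y$ and $4e'$ in $s$, such that

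$$
\Lambda(qF_i)=0,\qquad \Lambda(wq^2)\ge0\qquad(q\in\mathcal U,\ w\in\mathcal W,\ 1\le i\le m). \tag{2}
$$

This is a semidefinite system of size $O(m^2\log K)$. We claim that its image under $\Lambda\mapsto(\Lambda(1),\Lambda(\mathsf y_1),\dots,\Lambda(\mathsf y_{n-1}))$ is $\mathcal K(C,[-1,1])$.

Evaluations at points of the curve satisfy (2), which gives one inclusion. For the other, let $f=\alpha_0+\alpha^\top y\ge0$ on $[-1,1]$, where $\alpha_i=0$ for $i\ge n$ and $\max_{i\ge0}|\alpha_i|=1$. By (1), it suffices to show that (2) implies $\Lambda(\alpha_0+\alpha^\top\mathsf y)\ge0$.

*Removing the zeros.* We have $|f|\le K^{O(1)}$ on the disc, and $|f(s_0)|\ge1/K$ for some $|s_0|\le2$. Let $Q$ be the monic real polynomial formed from the zeros of $f$ in $|s|\le3$, with multiplicities. Jensen's inequality, on the discs of radii $5$ and $10$ about $s_0$, gives $\deg Q=O(\log K)$.

Since $|Q|\ge1$ on $|s|=4$, the function $h=f/Q$ satisfies $|h|\le K^{c_0}$ on $|s|\le4$ for a constant $c_0$. Also $|h(s_0)|\ge K^{-1}5^{-\deg Q}$. Apply Harnack's inequality to the nonnegative harmonic function $\log(K^{c_0}/|h|)$ on $|s|<3$. After changing the signs of $Q$ and $h$ if necessary, we obtain

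$$
Q\ge0,\qquad h\ge\mu:=K^{-O(1)}\qquad\text{on }[-1,1].
$$

*Interpolating.* Put $\Omega=s^eQ$. For $\varphi$ holomorphic near the disc, let $P\varphi$ be its Hermite interpolant at the zeros of $\Omega$. Hermite's formula reads

$$
\varphi(s)-P\varphi(s)=\frac1{2\pi \mathrm i}\oint_{|\zeta|=12}\frac{\Omega(s)}{\Omega(\zeta)}\,\frac{\varphi(\zeta)}{\zeta-s}\,d\zeta .
$$

For $|s|\le4$ we have $|\Omega(s)/\Omega(\zeta)|\le1$, so $|P\varphi|\le3\max|\varphi|$ there, whatever $e$ is. Define the real polynomial vector $Y=Py$ and the real polynomial matrix $G=P(F_y(s,y)^{-1})$.

Call a function *small* if it is bounded by $K^{O(1)}4^{-e}$ on $[-1,1]$. If $\varphi$ is holomorphic and bounded by $K^{O(1)}$ on $|s|\le4$, and divisible by $\Omega$, then $\varphi/Q$ is small by the maximum principle. Therefore $(y-Y)/Q$ is small, and

$$
F(s,Y)=Q\,\Xi,\qquad \mathrm{Id}-G\,F_y(s,Y)=Q\Delta,\qquad \alpha_0+\alpha^\top Y=Q\tilde h,
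$$

where $\Xi,\Delta,\tilde h$ have polynomial entries and $\Xi,\Delta,\tilde h-h$ are small. As $|Q|\le K^{O(1)}$ on $[-1,1]$, the functions $Q\Delta$ and $Y-Y^0$ are also small.

*The certificate.* Put $\mathsf r=\mathsf y-Y$. Then $F(s,\mathsf y)=Q\Xi+F_y(s,Y)\mathsf r+B(\mathsf r)$, where $B$ is the part of $F$ of degree two. For any $\tau>0$, expansion gives

$$
\alpha_0+\alpha^\top\mathsf y+(\tau\mathsf r-\alpha)^\top GF(s,\mathsf y)=Q(\tilde h+a)+\tau\,\mathsf r^\top(\mathrm{Id}+H)\mathsf r. \tag{3}
$$

Here $a=(\tau\mathsf r-\alpha)^\top G\Xi+\alpha^\top\Delta\mathsf r$, and $H$ is the symmetric matrix of the quadratic form

$$
v\mapsto-Q\,v^\top\Delta v+(\mathsf r-\alpha/\tau)^\top GB(v).
$$

Both $a$ and the entries of $H$ are affine in $\mathsf z$.

For $b=b_0(s)+\sum_ib_i(s)\mathsf z_i$, let $\beta_i=\max_{[-1,1]}|b_i|$ and $\|b\|=\beta_0+\eta\sum_{i\ge1}\beta_i$. Let $\mathcal N$ be the set of combinations of $1$ and the $\eta\pm\mathsf z_i$ whose coefficients are polynomials in $s$ nonnegative on $[-1,1]$. The identity

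$$
\beta_i\eta+b_i\mathsf z_i=\tfrac12(\beta_i+b_i)(\eta+\mathsf z_i)+\tfrac12(\beta_i-b_i)(\eta-\mathsf z_i)
$$

shows that $\|b\|\pm b\in\mathcal N$.

We have $\|\mathsf r_i\|\le K^{O(1)}4^{-e}$. First choose $\tau=K^{O(1)}$ so that $\alpha/\tau$ contributes at most $1/(2m)$ to each $\|H_{ij}\|$. Then choose $e=O(\log K)$ so that $\|H_{ij}\|\le1/m$, $\|a\|\le\mu/2$, and $\tilde h\ge\mu/2$ on $[-1,1]$. These choices do not depend on $f$. Now $Q(\tilde h+a)$ and $1/m\pm H_{ij}$ lie in $\mathcal N$, and

$$
\mathsf r^\top(\mathrm{Id}+H)\mathsf r=\frac14\sum_{i,j}\Big[\big(\tfrac1m+H_{ij}\big)(\mathsf r_i+\mathsf r_j)^2+\big(\tfrac1m-H_{ij}\big)(\mathsf r_i-\mathsf r_j)^2\Big].
$$

By the Markov–Lukács theorem [3], a polynomial of degree at most $2k$ that is nonnegative on $[-1,1]$ equals $\sigma_0+(1-s^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degree at most $2k$. All degrees in $s$ above are $O(\log K)$. So, for a suitable $e'=O(\log K)$, the right side of (3) is a sum of terms $wq^2$ as in (2), and the multipliers of the $F_i$ on the left lie in $\mathcal U$. Applying $\Lambda$ to (3) proves the claim. ∎

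Call a list $(\phi_1,\dots,\phi_n)$ of linearly independent power products *narrow* in a chart if, on $|s|\le12$, no factor vanishes and the logarithmic derivatives of all $\ell_t$ and all $\phi_i/\phi_1$ are bounded by $\mathrm{poly}$. Individual exponents may still be exponentially large, because their contributions can cancel.

**Lemma 2** *Let $C$ be a narrow list of $n\le p+1$ power products whose exponents have $\mathrm{poly}$ bits. Then $\mathcal K(C,J)$ has a lift of size $\mathrm{poly}$. If $c$ and $h$ are rational with $\mathrm{poly}$ bits, the lift can be computed in polynomial time, and it is rational except for a final multiplication of the $i$th coordinate by $\phi_i(c)$.*

**Proof** Let $\tilde\ell_t$ and $u_i$ be $\ell_t$ and $\phi_i/\phi_1$, scaled to equal $1$ at $s=0$. Their logarithms are bounded by $\mathrm{poly}$ on $|s|\le12$. It suffices to treat $(1,u_2,\dots,u_n)$.

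Write $u_i=\prod_t\tilde\ell_t^{\,a_{it}/b}$ with integers $a_{it}$ and $b>0$. Choose $q=\mathrm{poly}$ with $2^q>\max|a_{it}|$, and put $\xi_t=\tilde\ell_t^{\,1/(b2^q)}$. Then

$$
\xi_t^{\,b2^q}=\tilde\ell_t,\qquad u_i=\Big(\prod_t\xi_t^{\,a_{it}}\Big)^{2^q}.
$$

Evaluate these expressions from $\xi_t$ and $\xi_t^{-1}$ by binary powering and multiplication, doing the $q$ outer squarings last. Let $y$ list all the $\mathrm{poly}$ functions that occur. Each is either a product of powers $\tilde\ell_t^{\,\theta_t}$ with $|\theta_t|\le1$, or a power $u_i^\theta$ with $0<\theta\le1$. Hence $2^{-\mathrm{poly}}\le|y_k|\le2^{\mathrm{poly}}$ on the disc.

Let $F$ consist of one equation $y_k-y_iy_j=0$ for each multiplication, one equation $y_iy_k-1=0$ for each inversion, and the *closing equations* $y_k-\tilde\ell_t=0$, where $y_k=\xi_t^{\,b2^q}$. This system is square. Along the curve, $F_y=D_1A\operatorname{diag}(y)^{-1}$, where $D_1$ is diagonal with entries among $1$ and the $y_k$, and $A$ is the integer matrix of the linear system obtained by taking logarithms.

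In a null vector of $A$, every entry is a combination of the entries belonging to the $\xi_t$. The closing equations force those entries to vanish. So $|\det A|\ge1$, and Cramer's rule gives condition (a) of Theorem 1 with $K=2^{\mathrm{poly}}$.

By Lemma 1(ii), the Wronskian $w_C\prod_iu_i$ has modulus at least $2^{-\mathrm{poly}}$ at some point of $[-1,1]$. The entries of the Wronskian matrix there are at most $2^{\mathrm{poly}}$ by Cauchy's estimates. Cramer's rule bounds the coefficients of a combination of the $u_i$ by $2^{\mathrm{poly}}$ times its largest derivative of order less than $n$ at that point. Cauchy's estimates then give condition (b).

Theorem 1 now applies. In a rational chart, $F$ is rational, and the binomial series gives the Taylor polynomials $Y^0$ in polynomial time. ∎

### Second-level relaxation

Fix a list $\Phi=(\phi_1,\dots,\phi_n)$, $n\ge2$, of linearly independent members of $\{1,M_1,\dots,M_p\}$. We call them the *original* functions. Making $\Phi$ narrow by subdivision could take exponentially many charts. Instead, we insert further functions.

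For a power product $\phi$, put $\omega_\phi=\phi'/\phi$. Note that $w_{(\phi,\psi)}=\omega_\psi-\omega_\phi$. Hence the numbers $\omega_{\phi_j}(x)$ occur in only $\mathrm{poly}$ strict orders as $x$ ranges over $I$. Let $\mathcal C$ consist of all pairs from $\Phi$ and all subsets that are consecutive in one of these orders. Let $E\subset\mathbb C$ be the set of zeros of the factors and of the $w_C$, $C\in\mathcal C$. Then $|E|\le\mathrm{poly}$.

Put $R_1=n\delta+13$ and $R=(10\delta+1)R_1$. A chart is *regular* if the image of $|s|<R$ misses $E$. Fix a regular chart. Define the *rate* of $\phi$ as $\nu_\phi=\omega_\phi|_{s=0}$, and order $\Phi$ by increasing rate. The original rates are distinct.

If the gap $\Gamma=\nu_{\phi_{j+1}}-\nu_{\phi_j}$ is less than $24n$, insert nothing in it. Otherwise choose the integer $k\ge0$ with $6\le2^{-k}\Gamma/(4n)<12$. Insert $\phi_j^{1-\theta}\phi_{j+1}^{\theta}$ for all $\theta$ such that $\theta$ or $1-\theta$ belongs to

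$$
\Big\{\frac{i\,2^{-l}}{4n}:\ 1\le i\le2n,\ 0\le l\le k\Big\}. \tag{4}
$$

Going from either end of $[0,1]$ to its middle, this mesh makes $2n$ steps of the smallest length, then $n$ steps of twice that length, and so on.

Let $\Psi$ be the enlarged list, ordered by rate. Since $\Gamma\le2^{\mathrm{poly}}$, it has $\mathrm{poly}$ members, and their exponents have $\mathrm{poly}$ bits. A *window* is a list of $n$ consecutive members of $\Psi$.

On $|s|<R_1$, Lemma 1(i) gives $\omega_{\phi_{j+1}}-\omega_{\phi_j}=\Gamma \exp(\zeta)$ with $|\zeta|\le1/10$. If $\phi$ precedes $\psi$ in $\Psi$, then $\omega_\psi-\omega_\phi$ is a nonnegative combination of these differences. Thus, on $|s|<R_1$,

$$
\operatorname{Re}(\omega_\psi-\omega_\phi)\ge\tfrac12(\nu_\psi-\nu_\phi),\qquad|\omega_\psi-\omega_\phi|\le2(\nu_\psi-\nu_\phi). \tag{5}
$$

There are two kinds of window.

A window that contains an original function uses only gaps below $24n$ and mesh steps of the smallest length. Its rates differ by less than $24n^2$. Also $|\ell_t'/\ell_t|\le1$ on $|s|\le12$, by regularity. So the window is narrow by (5), and Lemma 2 applies.

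Any other window lies inside one mesh and uses at most two step lengths, $\vartheta$ and $2\vartheta$. After division by its first member, it is a sublist of $(1,v,\dots,v^{2n})$, where $v=(\phi_{j+1}/\phi_j)^\vartheta$. The function $v$ increases on $J$, say from $v_-$ to $v_+$. By (1) and the Markov–Lukács theorem, the cone of the window is a coordinate projection of the solution set of

$$
(\lambda_{i+j})_{0\le i,j\le n}\succeq0,\qquad\big((v_-+v_+)\lambda_{i+j+1}-v_-v_+\lambda_{i+j}-\lambda_{i+j+2}\big)_{0\le i,j<n}\succeq0. \tag{6}
$$

It remains to show that the windows determine the cone of $\Phi$. The Wronskians of power products can have either sign, unlike those of ordered monomials, so we must keep track of signs.

Divide $\Psi$ into *blocks*. Each maximal run of original functions is a block, and each inserted function is a block by itself. Rates in different blocks differ by at least $6$. A sublist of $\Psi$ is *full* if it contains every original function lying between its first and last members.

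**Lemma 3** *Let $C$ be full, with $1\le|C|\le n$. Then $w_C$ has no zero in $|s|<R_1-(|C|-1)\delta$. Its sign $\sigma(C)$ on $[-1,1]$ satisfies*

$$
\sigma(C)=\prod_{\text{blocks }B}\sigma(C\cap B). \tag{7}
$$

**Proof** We use induction on $|C|$. If $C$ lies in one block, then it is a single function or belongs to $\mathcal C$, and the claim follows from regularity.

Otherwise write $C=(\phi,C',\psi)$, where $\phi$ and $\psi$ lie in different blocks. The lists $(\phi,C')$, $(C',\psi)$ and $C'$ are full. Jacobi's identity $W(C)W(C')=W\big(W(\phi,C'),W(C',\psi)\big)$ gives

$$
w_C\,w_{C'}=w_{(\phi,C')}\,w_{(C',\psi)}\left(\omega_\psi-\omega_\phi+\frac{w_{(C',\psi)}'}{w_{(C',\psi)}}-\frac{w_{(\phi,C')}'}{w_{(\phi,C')}}\right).
$$

On the stated disc, both fractions have modulus at most $1$, by induction and Lemma 1(i). By (5), the bracket has real part at least $3-2>0$. So $w_C$ has no zero there, and $\sigma(C)=\sigma(\phi,C')\sigma(C',\psi)\sigma(C')$.

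No block contains both $\phi$ and $\psi$. Hence, for each block $B$, one of these three lists meets $B$ in $C\cap B$, and the other two meet it in equal sets. This gives (7). ∎

**Theorem 2** *In a regular chart,*

$$
\mathcal K(\Phi,J)=\{\lambda|_\Phi:\ \lambda\in\mathbb R^\Psi,\ \lambda|_C\in\mathcal K(C,J)\text{ for every window }C\}.
$$

**Proof** Point evaluations give the inclusion $\subseteq$. For the converse, let $f$ be a nonnegative combination of $\Phi$. By (1), it suffices to write its coefficient vector in $\mathbb R^\Psi$ as a sum of coefficient vectors of nonnegative combinations of windows.

We may assume that $f$ spans an extreme ray of the cone of nonnegative combinations of $\Phi$. Then $f$ has at least $n-1$ zeros in $[-1,1]$, with multiplicity. Otherwise some combination $f_1$ independent of $f$ would vanish to at least the same orders, and $f\pm\epsilon f_1$ would be nonnegative for small $\epsilon$. Let $S=(s_1,\dots,s_{n-1})$ list such zeros, and put $Q_S(s)=\prod_i(s-s_i)$.

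For a full list $C=(\psi_1,\dots,\psi_k)$ with $k\le n$, form the determinant of divided differences

$$
V_C(t_1,\dots,t_k)=\det\big(\psi_j[t_1,\dots,t_i]\big)_{i,j=1}^k .
$$

By Lemma 3, all initial segments of $C$ have nonvanishing Wronskians on $[-1,1]$. Pólya's theorem [13] then says that a nontrivial combination of $C$ has at most $k-1$ zeros there, with multiplicity. So $V_C$ has no zero on $[-1,1]^k$. On the diagonal it is a positive multiple of $W(C)$, so its sign is $\sigma(C)$ everywhere.

For $|C|=n$, put $f_C(s)=Q_S(s)V_C(S,s)$. By Newton's interpolation formula, $f_C$ is the determinant obtained from $V_C(S,s)$ by replacing the last row with $(\psi_j(s))_j$. Expansion along this row defines the coefficient vector of $f_C$.

The combinations of $\Phi$ vanishing on $S$ form a line, so $f=\kappa\,\sigma(\Phi)f_\Phi$ for some real $\kappa$. Since $f\ge0$, we have $\kappa Q_S\ge0$ on $[-1,1]$. Consequently,

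$$
\kappa\,\sigma(C)f_C=\kappa\, Q_S\,|V_C(S,\cdot)|\ge0\qquad\text{for every full list }C\text{ of length }n. \tag{8}
$$

Suppose that such a list $C$ is not a window. Let $a$ and $b$ be its first and last members. Some inserted function $\psi\notin C$ lies between them. Put $C^+=C\cup\{\psi\}$. The three-term Plücker relation gives

$$
f_C\,V_{C^+\setminus\{a,b\}}(S)=f_{C^+\setminus a}\,V_{C^+\setminus\{\psi,b\}}(S)+f_{C^+\setminus b}\,V_{C^+\setminus\{a,\psi\}}(S). \tag{9}
$$

This holds for an arbitrary last row, so it is an identity of coefficient vectors. All six lists in it are full.

The functions $a,\psi,b$ lie in three different blocks. In each of the three products in (9), each of these functions is omitted from exactly one of the two lists. By (7), the product of the two signs $\sigma$ is therefore the same in all three terms. Multiplying (9) by this sign shows that $\sigma(C)f_C$ is a positive combination of $\sigma(C^+\setminus a)f_{C^+\setminus a}$ and $\sigma(C^+\setminus b)f_{C^+\setminus b}$.

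Each of the two new lists spans a shorter stretch of $\Psi$ than $C$ does. Starting from $C=\Phi$ and repeating, we reach windows after finitely many steps. All summands are nonnegative by (8). ∎

## 3 Algorithm and Its Exactness

The lifts above contain values of power products at rational points. These values may be irrational and doubly exponentially large. We remove them with the geometric-mean tower of [5].

**Lemma 4** *Let $c$ be a product of rational powers of positive rationals, all given in binary. A rational lift of $\{(v,cv):v\ge0\}$ can be computed in polynomial time.*

**Proof** By composition, it suffices to treat $c=r^{a/b}$ with positive integers $a,b$. The equation $v'=cv$ is the conjunction of $v'\ge cv$ and $v\ge c^{-1}v'$, which have the same form. Let $k$ be least with $2^k>a+b$. For $v,v'\ge0$,

$$
v'\ge r^{a/b}v\iff v^{2^k}\le(v')^b\,(v/r)^a\,v^{2^k-a-b}.
$$

Place the $2^k$ factors on the right, in order, at the leaves of a complete binary tree. For each inner node $z$ with children $z',z''$, impose $\begin{pmatrix}z'&z\\z&z''\end{pmatrix}\succeq0$. Require the root to be at least $v$. A subtree whose leaves are all equal can be replaced by one leaf. At most two inner nodes then remain on each level. ∎

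### 3.1 Construction algorithm

The zeros of the factors lie at distance at least $2^{-\mathrm{poly}}$ from $I$. Hence we can compute a rational $h_0=2^{-\mathrm{poly}}$ such that, in every chart with $h\le h_0$, the logarithmic derivatives of all $\ell_t$ and $M_j$ are bounded by $1$ on $|s|\le12$.

**Algorithm 1**

**Step 1 (Reducing)** Use Wronskians to select a basis $\Phi=(\phi_1,\dots,\phi_n)$ from $1,M_1,\dots,M_p$. Find a rational $x_0\in I$ with $\mathrm{poly}$ bits and $w_\Phi(x_0)\ne0$. By comparing derivatives at $x_0$, write $1$ and each $M_j/M_j(x_0)$ as a rational combination of the $\phi_i/\phi_i(x_0)$. If $n=1$, the cone of $\Phi$ is a half-line; go to Step 5.

**Step 2 (Partitioning)** Approximate each point of $E$ to within $h_0$. Starting from $I$, repeatedly bisect every interval $[c-h,c+h]$ such that $h>h_0$ and $c$ is within $(R+1)h$ of an approximation.

**Step 3 (Inserting)** For each final interval with $h>h_0$, form $\Psi$ by (4). For each other final interval, put $\Psi=\Phi$, so that $\Phi$ is the only window.

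**Step 4 (Relaxing)** For each final interval $J$, introduce a vector $\lambda^J\in\mathbb R^\Psi$. Impose $\lambda^J|_C\in\mathcal K(C,J)$ for each window $C$. Use Lemma 2 if $C$ contains an original function, and (6) otherwise. Form $\sum_J\lambda^J|_\Phi$.

**Step 5 (Assembling)** Apply the linear relations of Step 1 to obtain $(\lambda_0,\dots,\lambda_p)$, and impose $\lambda_0=1$. Replace every multiplication by a value of a power product using Lemma 4.

The algorithm never uses the weights $\alpha_j$.

### 3.2 Exactness analysis

**Theorem 3** *The system built by Algorithm 1 projects onto $\mathcal H(I)$. In particular, for every $\alpha\in\mathbb R^p$, the maximum of $\sum_j\alpha_j\lambda_j$ over this system is attained and equals the global optimal value of GLFP.*

**Proof** Consider a final interval $J$. If $h\le h_0$, then $\Phi$ is narrow, and Lemma 2 applies. If $h>h_0$, the chart is regular, and Theorem 2 applies. In both cases $\lambda^J|_\Phi$ ranges over exactly $\mathcal K(\Phi,J)$.

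The sum of these cones is $\mathcal K(\Phi,I)$. The relations of Step 1 map it onto $\mathcal K((1,M_1,\dots,M_p),I)$, whose section $\lambda_0=1$ is $\mathcal H(I)$.

Values of power products multiply only coordinates of cones of positive functions. These coordinates are nonnegative, so Lemma 4 applies. The coefficient $v_-v_+$ in (6) takes two applications. ∎

### 3.3 Computational complexity of Algorithm 1

**Theorem 4** *Algorithm 1 runs in time $L^{O(1)}$, and its output has rational coefficients.*

**Proof** Step 1 uses rational linear algebra and the rational functions of Lemma 1. The orders defining $\mathcal C$ and the approximations of $E$ are found by isolating and approximating roots of integer polynomials. Their degrees and coefficient lengths are $\mathrm{poly}$, so this takes polynomial time [14].

Step 2 has $\mathrm{poly}$ generations, and at most $(R+2)|E|$ intervals are bisected in each. So it produces $\mathrm{poly}$ charts, each given by rationals with $\mathrm{poly}$ bits.

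Each chart has $\mathrm{poly}$ windows, whose exponents have $\mathrm{poly}$ bits. Lemma 2 or (6) gives the lift of each window in polynomial time, with the values of power products kept in product form. Lemma 4 removes these values in polynomial time. ∎

**Remark 1** For $N=1$ and rational $\alpha$ and $\beta$, deciding exactly whether $\max g\ge\beta$ therefore reduces in polynomial time to one semidefinite feasibility problem. We do not claim that this problem can be solved exactly in polynomial time.

**Corollary 1** *In each of the following cases, one can compute in polynomial time a rational semidefinite program with the same optimal value as GLFP with rational weights.*

*(i) $N$ is arbitrary and $g(x)=\sum_kg_k(a_k^\top x)$, where each $g_k$ is a given univariate GLFP objective that is concave on the range of $a_k^\top x$ over $D$. Its individual terms need not be concave.*

*(ii) $N$ is fixed and $M_j=(a_j/a_0)\prod_t(b_t\rho+c_t)^{\gamma_{jt}}$. Here $a_0,\dots,a_p$ are affine, $\rho$ is one linear ratio, and the $a_j$, the $b_t\rho+c_t$ and the denominator of $\rho$ are positive on $D$.*

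**Proof** (i) Compute the range of $a_k^\top x$ by linear programming. Apply Algorithm 1 to the terms of $g_k$ together with a positive translate of its argument. This yields a lift of the convex hull of the graph of $g_k$, whose upper boundary is the graph itself. Link these lifts to $x\in D$.

(ii) On a slice $D\cap\{\rho=\rho_0\}$, the function $g$ is a single linear ratio. It attains its maximum at a vertex of the slice, which lies on an edge of $D$. For fixed $N$ the edges can be listed in polynomial time. Construct the cone of each edge, add these cones, and impose $\lambda_0=1$.

In both parts, a set consisting of one point is handled directly by Lemma 4. ∎

## 4 Extensions and Examples

In Theorems 5 and 6, $N$ is fixed and the exponent in $\mathrm{poly}$ may depend on $N$. Semialgebraic sets are given by quantifier-free formulas in densely encoded integer polynomials, whose length is counted in $L$.

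We use the following standard facts [14]. With a fixed number of variables, quantifier elimination and cylindrical decomposition have output of polynomial length, and the output degrees are polynomial in the input degrees. Factors of integer polynomials obey such bounds too. Distinct roots of univariate integer polynomials of degree and coefficient length $\mathrm{poly}$ are at least $2^{-\mathrm{poly}}$ apart.

**Theorem 5** *Let $N$ be fixed. Let $X\subset\mathbb R^N$ be a compact semialgebraic set of dimension at most one, on which all factors are positive. Then $\mathcal H(X)$ has a lift of size $\mathrm{poly}$ with real coefficients.*

**Proof** Say that an analytic function $u$ has *polynomial size* if $P(x,u(x))=0$ for an irreducible $P\in\mathbb Z[x,w]$ of degree and coefficient length $\mathrm{poly}$.

For $u\not\equiv0$, let $E(u)$ be the zero set of $P(x,0)\operatorname{Res}_w(P,P_w)$. Outside $E(u)$, the function $u$ continues analytically without zeros. By Cauchy's root bound,

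$$
2^{-\mathrm{poly}}\le|u(x)|\le2^{\mathrm{poly}}\quad\text{if }|x|\le2^{\mathrm{poly}}\text{ and }\operatorname{dist}(x,E(u))\ge2^{-\mathrm{poly}}. \tag{10}
$$

Cylindrical decomposition covers $X$ by $\mathrm{poly}$ points and closed arcs. On each arc, one coordinate $x$ runs through an interval $I$ whose ends are roots of polynomials of degree and coefficient length $\mathrm{poly}$. Every coordinate $x_i$ is continuous on $I$, and analytic of polynomial size in its interior.

It suffices to treat one arc and a basis $\Phi$ of the terms $1,M_1,\dots,M_p$ on it. The earlier proof used the affine dependence of the factors on $x$ in three places: the Wronskian and derivative bounds, the partition, and the closing equations. We replace these in turn.

*Wronskian and derivative bounds.* Implicit differentiation expresses $w_C$ as a rational function of $x_1,\dots,x_N$. Its degree is $\mathrm{poly}$ regardless of the exponents, and its coefficients have length $\mathrm{poly}$ when the exponents do. By elimination, the same bounds hold for an irreducible equation of $w_C$. The factors also have polynomial size. Thus (10) gives Lemma 1(ii).

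Let $u$ be holomorphic and zero-free on a disc of radius $r$, and suppose that it takes each value at most $d$ times. Then the image of $\log u$ contains no disc of radius greater than $\pi d$. By Bloch's theorem, this image contains a disc of radius $r|u'/u|/4$, where $u'/u$ is taken at the centre. Hence

$$
|u'/u|\le4\pi d/r\quad\text{at the centre}. \tag{11}
$$

A nonconstant function with an irreducible equation of degree $d$ takes each value at no more than $d$ points. So Lemma 1(i) holds with a new $\delta=\mathrm{poly}$, and the same bound holds for the factors.

*Partition.* Let $E$ consist of the ends of $I$ and the sets $E(u)$, where $u$ ranges over the nonzero coordinates, the factors, and the $w_C$ with $C\in\mathcal C$. With this $E$ and $\delta$, the second-level argument applies unchanged in regular charts.

Cut $I$ at the real points of $E$, and let $[a,b]$ be one piece. Let $\kappa\le\mathrm{poly}$ be twice the product of the ramification indices of the $x_i$ at $a$. Near $a$ use the *end chart* $x=a+hs^\kappa$, which covers $[a,a+h]$ twice. Choose $h$ so that $hR_*^\kappa=\frac12\operatorname{dist}(a,E\setminus\{a\})$, where $R_*=2^{\mathrm{poly}}$ is large.

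By Puiseux's theorem and continuity at $a$, each $x_i$ becomes an even holomorphic function on $|s|<R_*$, real for real $s$. The factors have no zeros on this disc. Each nonconstant factor takes every value at most $\mathrm{poly}$ times. By (11), a suitable $R_*$ makes $\Phi$ narrow in the end chart.

To check condition (b) in Lemma 2 for this chart, apply Lemma 1(ii) on $[a+h/2,a+h]$. There the change of variable multiplies $w_\Phi$ by a power of $dx/ds$, and $|dx/ds|\ge h$.

Treat $b$ in the same way. The rest of $[a,b]$ has distance at least $2^{-\mathrm{poly}}$ from $E$. Bisection, counted as in Theorem 4, covers it by $\mathrm{poly}$ regular charts.

*Closing equations.* Fix one of these charts and a nonzero coordinate $x_i$ with equation $P$. Put $\hat P(s,w)=P(x(s),w)$. By (10) and the maximum principle, $|x_i|\le2^{\mathrm{poly}}$ on $|s|\le12$.

The resultant is a combination of $P$ and $P_w$ with polynomial coefficients of degree and length $\mathrm{poly}$. Substituting $x_i(s)$ in this identity shows that

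$$
\hat P_w(s,x_i(s))=s^k\chi(s),
$$

where $k\le\mathrm{poly}$, the function $\chi$ has no zero in the disc, and $|\chi|\ge2^{-\mathrm{poly}}$ on its boundary. The minimum principle extends this bound to the whole disc.

As in Tougeron's implicit function theorem, write $x_i=\pi(s)+s^{k+1}v(s)$, where $\pi$ is the Taylor polynomial of degree $k$. Taylor expansion of $\hat P$ about $w=x_i(s)$ shows that

$$
\tilde P(s,\mathsf v)=s^{-2k-1}\hat P(s,\pi+s^{k+1}\mathsf v)
$$

is a polynomial, with $\tilde P(s,v)=0$ and $\tilde P_{\mathsf v}(s,v)=\chi$. Its coefficients and $v$ are bounded by $2^{\mathrm{poly}}$. Taking the powers of $v$ as unknowns turns this equation into a square quadratic system with Jacobian determinant $\pm\chi$.

Add these systems, for all $i$, to the system in Lemma 2. The $\tilde\ell_t$ are affine in the new unknowns, with polynomials in $s$ as coefficients. These have coefficients bounded by $2^{\mathrm{poly}}$, because (10) and the minimum principle give $\ell_t\ge2^{-\mathrm{poly}}$ at $s=0$. The combined Jacobian is block triangular, so condition (a) holds with $K=2^{\mathrm{poly}}$.

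Thus the size bound of Lemma 2 holds in all the charts. Assembling the cones as in Theorem 3 completes the proof. ∎

**Theorem 6** *Let $N$ be fixed and $p=2$. Let $D\subset\mathbb R^N$ be a polytope, or any compact semialgebraic set, on which all factors are positive. Then $\mathcal H(D)$ has a lift of size $\mathrm{poly}$ with real coefficients.*

**Proof** For $\alpha\ne0$, let $x^\alpha$ be the lexicographically largest maximizer of $g$ on $D$. Suppose that $S\subseteq D$ contains every $x^\alpha$, has a description of length $\mathrm{poly}$, and has dimension $k\ge2$. Put

$$
\Theta_i=(\log M_1,\log M_2,x_1,\dots,x_i),\qquad0\le i\le N.
$$

Let $S^\circ$ be the set of points near which $S$ is a $k$-dimensional $C^1$ manifold and every $\Theta_i|_S$ has constant rank.

The derivatives of the $\Theta_i$ are rational functions of degree at most $T$. Hence $S^\circ$ is defined by a first-order formula of length $\mathrm{poly}$ whose number of variables depends only on $N$. So $S\setminus S^\circ$ has a description of length $\mathrm{poly}$. Its dimension is less than $k$, because the rank conditions hold on a dense open subset of the $k$-dimensional smooth part of $S$.

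We claim that no $x^\alpha$ lies in $S^\circ$. If $\Theta_0|_S$ had rank two there, then $(M_1,M_2)$ would be an open map near $x^\alpha$, and $g$ could be increased. Otherwise $\operatorname{rank}\Theta_0|_S<k=\operatorname{rank}\Theta_N|_S$, so the rank increases at some index $i$. The fibre of $\Theta_{i-1}|_S$ through $x^\alpha$ is then locally a manifold on which $dx_i\ne0$. Moving along it increases $x_i$ and preserves $g,x_1,\dots,x_{i-1}$. This contradicts the choice of $x^\alpha$.

Start from $S=D$ and replace $S$ by $S\setminus S^\circ$ until the dimension is at most one. This takes at most $N-1$ steps. The closure $X\subseteq D$ of the resulting set contains every $x^\alpha$. Hence $\mathcal H(X)$ and $\mathcal H(D)$ have the same support function, and Theorem 5 applies. ∎

The following examples show why restrictions of this kind are needed.

**Example 1** (Two variables and many terms; Ref. [9]). Scheiderer proved that every semialgebraic set of dimension at least two has a polynomial image whose closed convex hull has no lift. Apply this to $D=[1,2]^2$, and take the monomials of the polynomial map as the terms $M_j$. Then $\mathcal H(D)$ has no lift of any size.

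**Example 2** (Irrational exponents). The convex hull of $\{(x,x^{\sqrt2}):1\le x\le2\}$ is not semialgebraic, so it has no lift.

**Example 3** (General circuits). Power products cannot be replaced by arbitrary univariate polynomials with small arithmetic circuits. We use an encoding in the style of Plaisted [15].

Let $q_1,\dots,q_k$ be the first $k$ primes, let $q$ be their product, and let $\mathrm T_d$ be the Chebyshev polynomial of degree $d$. Put $y_i=\mathrm T_{q/q_i}(x)$ for $x\in[-1,1]$. The curve with coordinates $\mathrm T_q$, $y_i$ and $y_iy_j$ $(i<j)$ is computed by a circuit of size $k^{O(1)}$.

The face $\mathrm T_q=1$ of its convex hull comes from the points $x=\cos(2\pi l/q)$, $l\in\mathbb Z$. At these points $y_i=\cos(2\pi l/q_i)$. By the Chinese remainder theorem, the $y_i$ range independently over finite sets with at least two elements. By multilinearity, the face is affinely isomorphic to the correlation polytope on $k$ variables. Every lift of that polytope has size $2^{k^{\Omega(1)}}$ [16], and so does every lift of the hull of the curve.

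## 5 Concluding Remarks

One-dimensional GLFP with rational data has an exact semidefinite relaxation that can be constructed in polynomial time, although the underlying curve may have exponential degree and genus. For a fixed number of variables, polynomial-size lifts with real coefficients also exist over compact semialgebraic curves and for all two-term problems. By Example 1, the one-dimensional theorem cannot extend to two dimensions with arbitrarily many terms.

The polynomial bounds are large and have not been optimized, and we make no claim about practical running time. The proofs leave open whether the blocks can be reduced to the order $\lfloor p/2\rfloor+1$ of [8] while their number stays polynomial, and whether Theorem 6 holds for three terms.
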